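# A Universal Identical-Payoff Game for Black-Box Optimization with Bounded Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what quality of solution the fictitious play approach can guarantee for the problem $\max\{u(y):y\in A^n\}$. Here $A$ is a fixed finite set, and $u$ is a black box whose first- and second-order effects have a bounded sum. In the first part of the paper we construct a sequence of identical-payoff games, each obtained from $u$ by a fixed linear transformation. Sampled fictitious play reaches an approximate equilibrium of each game in a number of iterations independent of $n$. In the second part we show that this one construction is optimal for every class of such objectives that is closed under replication of variables. Suppose the black box has precision $\delta_n$, where $(\log n)/n\ll\delta_n\ll n^{-1/2}$. Then any worst-case guarantee attained on the class with $\exp(o(n\delta_n))$ evaluations also holds, up to any additive $\varepsilon>0$, for a solution read off from any Nash equilibrium of a sufficiently late game in the sequence. Sampled fictitious play attains it with $O(n^2)$ evaluations. For classes defined by strictly feasible conic conditions on values and first and second differences, the same conclusion holds for approximation ratios with an exact black box, and $O(n)$ evaluations suffice. The constants are very large, and we make no claim of practical efficiency.

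## 1 Introduction

This paper concerns optimization problems of the form

$$u^*=\max\{u(y):y=(y^1,\dots,y^n)\in A^n\},\tag{1}$$

where $A$ is a fixed finite set, $n$ is large, and $u$ is available only through function evaluations. Lambert, Epelman and Smith (2005) proposed treating the variables as players with the common payoff $u$ and running sampled fictitious play. Extending Monderer and Shapley (1996), they proved convergence to the set of Nash equilibria. They compared the method experimentally with simulated annealing, and they noted that they had no a priori guarantee on the quality of its output.

With $u$ itself as the payoff, little can be guaranteed, because the algorithm never leaves a strict equilibrium at which it starts. For example, if $u(y)=y^1y^2+\varepsilon(1-y^1)(1-y^2)$ on $\{0,1\}^2$, it can remain at value $\varepsilon$ when the optimum is 1. However, a designer who turns the variables into players is free to choose the game they play. We ask how well the approach can do with the best choice of game, and whether some other black-box method can do better.

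Under the assumptions below, no method does better in the worst case, and the game can be chosen without knowing the class of problems. We make two contributions.

First, we construct identical-payoff games $\Gamma_r(u)$ indexed by a level $r$. The strategy set and the linear map from $u$ to the payoff depend only on $A$ and $r$. Each equilibrium determines a list of candidate solutions of (1), whose length is independent of $n$. We show that sampled fictitious play finds a comparably good solution in a number of iterations independent of $n$ (Theorem 6).

Second, we prove that these equilibria inherit the worst-case guarantees of all black-box algorithms with a subexponential budget (Theorem 7). There are three assumptions:

- The total influence of the variables is bounded.
- The class of objectives is closed under replication.
- The precision of the black box lies between $(\log n)/n$ and $n^{-1/2}$.

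No convexity, submodularity or monotonicity is required. Some limit on precision is necessary in general. It can be removed for classes defined by suitable conditions on first and second differences (Theorem 8). As a result, the same games nearly solve supermodular maximization, give the ratio $1/2$ for nonnegative submodular maximization, and match the linear programming bound for metric labeling. In each case the total influence is bounded and there is an arbitrarily small additive error.

Later work on fictitious play has addressed the cost of sampling (Swenson, Kar and Xavier, 2015), the selection of pure equilibria (Swenson, Murray and Kar, 2018), and the time to convergence (Panageas et al., 2023). Payoffs whose equilibria or local optima attain an optimal approximation ratio have been designed for particular problems, including covering (Gairing, 2009), monotone submodular maximization (Filmus and Ward, 2014) and congestion games (Paccagnan and Gairing, 2021). For explicitly given constraint satisfaction problems, Raghavendra (2008) showed that a single semidefinite algorithm is optimal under the Unique Games Conjecture. Theorem 7 is an unconditional statement of that kind for black boxes.

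Our lower bounds follow the symmetry-gap method of Feige, Mirrokni and Vondrák (2011) and Vondrák (2013). Hassidim and Singer (2017) used inexact evaluations to hide an optimum. The closest earlier result is the preprint arXiv:2612.50790. It characterizes the optimal ratio for nonnegative DR-submodular maximization under down-closed constraints, by pairing a first-order balance condition with an algorithm obtained through duality. We use a balance condition of the same kind. That work allows constraints, which we do not consider. What is new here is that the class is arbitrary subject to the assumptions above, that one construction serves all such classes, and that the guarantee holds at every equilibrium of an identical-payoff game.

The construction borrows three other ideas. The first is regret matching (Hart and Mas-Colell, 2000). The second is to correct a forecast until it passes every test in a family (Trevisan, Tulsiani and Vadhan, 2009; Hébert-Johnson et al., 2018). The third is to encode a computation in a local optimum by rapidly decreasing weights, as in the theory of local search begun by Johnson, Papadimitriou and Yannakakis (1988).

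Section 2 gives definitions and preliminary estimates. Section 3 constructs the games and analyzes their equilibria and the algorithm. Section 4 proves optimality, and Section 5 gives applications.

## 2 Objectives, Black Boxes and Models

Let $m=|A|\ge2$, and let $\Delta(A)$ be the set of probability vectors on $A$. We identify elements of $A$ with vertices of $\Delta(A)$ and extend $u$ multilinearly. For $h\in\mathbb R^A$ with coordinate sum zero, put $|h|=\frac12\sum_a|h(a)|$. For two families of probability vectors with the same index set, put $\operatorname{dist}(x,x')=\max_i|x^i-x'^i|$.

For $i\ne j$ define

$$\ell_i=\max_{a,b,y}|u(a-b,y^{-i})|,\qquad \ell_{ij}=\max_{a,b,a',b',y}|u(a-b,a'-b',y^{-ij})|,\qquad w_i=\ell_i+\sum_{j\ne i}\ell_{ij}.$$

Thus $\ell_i$ is the largest effect of variable $i$, and $\ell_{ij}$ is the largest interaction between $i$ and $j$. The *total influence* of $u$ is $I(u)=\sum_iw_i$. We call $u$ *normalized* if $|u|\le1$ and $I(u)\le1$. A family with uniformly bounded values and total influence becomes normalized after division by a constant.

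A *replica* of $u$ is a function on some $A^N$ of the form

$$y\mapsto \mathbb E\,u\big(y^{J(1)},\dots,y^{J(n)}\big),$$

where $J$ is a random map from $\{1,\dots,n\}$ to $\{1,\dots,N\}$. A class of objectives is *closed under replication* if it contains every replica of each of its members.

The two propositions of this section are proved in the appendix.

**Proposition 1** *Let $u$ be normalized, let $x,x'\in\Delta(A)^n$, and let $h$ have coordinate sum zero. Then*

(a) $|u(x)-u(x')|\le\operatorname{dist}(x,x')$;

(b) $|u(h,x^{-i})-u(h,x'^{-i})|\le |h|\,w_i\operatorname{dist}(x,x')$;

(c) $\big|u(x')-u(x)-\sum_iu(x'^i-x^i,x^{-i})\big|\le\frac12\operatorname{dist}(x,x')^2$;

(d) *every replica of $u$ is normalized.*

Two examples show the scope of these definitions. A weighted average of $[0,1]$-valued terms, each involving at most $k$ variables, has total influence at most $2k^2$. If the terms come from a fixed family and variables may repeat within a term, these averages are closed under replication. This covers weighted constraint satisfaction problems.

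The second example is a congestion objective $-\sum_ec_e\big(\sum_ia_{ie}(y^i)\big)$, where $a_{ie}(y^i)$ is the load that user $i$ places on resource $e$. Its total influence is bounded if the loads lie in $[0,1/n]$ and $\sum_e(\|c_e'\|_\infty+\|c_e''\|_\infty)$ is bounded. The normalized objectives of this form, with arbitrary nonnegative loads and with costs from a fixed convex cone, are closed under replication.

A *black box of precision $\delta$* for $u$ is any function $\breve u:A^n\to\mathbb R$ with $|\breve u-u|\le\delta$. An algorithm evaluates $\breve u$ at adaptively chosen points and returns $\hat y\in A^n$. It may use randomization, unlimited computation and knowledge of the class.

Let $g:\mathbb R\to\mathbb R$ be continuous and nondecreasing. An algorithm *attains $g$* on a class $\mathcal F$ at precision $(\delta_n)$ if there are numbers $\varepsilon_n\to0$ such that

$$\mathbb E\,u(\hat y)\ge g(u^*)-\varepsilon_n$$

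for every $u\in\mathcal F$ with $n$ variables and every black box of precision $\delta_n$. The choice $g(t)=\alpha t$ expresses an approximation ratio. It also covers cost minimization, with $u\le0$ and $\alpha\ge1$.

We next describe the objects that will connect equilibria with lower bounds. Let $C$ be a finite set of strictly positive rational vectors in $\Delta(A)$. Put $\Omega=C\times A$ and $X=\Delta(A)^\Omega$. A *model* of $u$ over $C$ is a function

$$G(x)=u\Big(\sum_{\omega\in\Omega}\pi^1(\omega)x_\omega,\ \dots,\ \sum_{\omega\in\Omega}\pi^n(\omega)x_\omega\Big),\qquad x\in X,\tag{2}$$

where each $\pi^i$ is a probability distribution on $\Omega$. In a pair $(q,a)\in\Omega$, one should think of $q$ as a public type and of $a$ as a hidden label, which has frequency $q(a)$ within that type. Define

$$(Px)_{q,a}=\sum_bq(b)\,x_{q,b},\qquad x^*_{q,a}=a,\qquad \operatorname{blind}(G)=\max_{x\in X}G(Px).$$

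So $G(x^*)$ is the value when everyone plays the hidden label, and $\operatorname{blind}(G)$ is the best value when labels are ignored. We call $G$ *$\eta$-balanced* if

$$|\langle\nabla G(Px),\,x'-Px'\rangle|\le\eta\qquad\text{for all }x,x'\in X.$$

If $u$ is normalized, Proposition 1(c) then gives

$$|G(x)-G(Px)|\le\eta+\tfrac12\operatorname{dist}(x,Px)^2.\tag{3}$$

Call $N$ *admissible* if all the numbers $N_{q,a}=q(a)N/|C|$ are integers. Divide $N$ variables into equal blocks indexed by $C$. In block $q$, assign labels uniformly at random, subject to using each label $a$ exactly $N_{q,a}$ times. For $y\in A^N$, let $x(y)_{q,a}$ be the empirical distribution of $y$ on the variables of block $q$ with label $a$.

**Proposition 2** *For every labeling, $y\mapsto G(x(y))$ is a replica of $u$, and $x(y)=x^*$ for some $y$. The point $Px(y)$ does not depend on the labeling. There is $c>0$, depending only on $m$ and $C$, such that for every fixed $y$ and every $\rho>0$,*

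$$\Pr\{\operatorname{dist}(x(y),Px(y))>\rho\}\le c^{-1}e^{-c\rho^2N}.$$

## 3 A Surrogate Game and the Sampled Fictitious Play Algorithm

### 3.1 The Surrogate Game

A strategy will be a table of forecasts of the player's own coordinate in an optimal solution, with one forecast for each short sequence of tests. The payoff will reward players for revising their forecasts by regret matching along every such sequence. At an equilibrium, some entry of the table must then pass all tests, and that entry will yield a balanced model.

For $p\in\Delta(A)$ and a positive integer $D$, define the rounded vector

$$[p]_D(a)=\frac{\lfloor Dp(a)\rfloor+1}{\sum_b(\lfloor Dp(b)\rfloor+1)},$$

and let $C_D$ be the finite set of all such vectors. With $\vartheta_D=m/(D+m)$ we have

$$[p]_D\ge(1-\vartheta_D)p,\qquad [p]_D(a)\ge\frac1{D+m},\qquad \big|[p]_D-p\big|\le\vartheta_D\le\frac mD.\tag{4}$$

Fix an integer *level* $r\ge m$, and set

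$$H=r^2,\qquad M=16m^2H^2,\qquad\tau=\frac1{8mH^2}.$$

A *test* is a tuple $\theta=(D,\varphi,\psi,s)$, where

$$1\le D\le r,\qquad\varphi:C_D\to C_r,\qquad\psi:C_D\times A\to A,\qquad s\in\{-1,1\}.$$

A *node* is a sequence $\nu$ of tests of length $|\nu|<H$, possibly empty. A *step* is a pair $e=(\mu,\theta)$ consisting of a node and a test, and $s_e$ denotes the sign in that test. For a sequence $\nu=(\theta_1,\dots,\theta_h)$ with $h\le H$, we write $e\in\nu$ if $e=((\theta_1,\dots,\theta_{j-1}),\theta_j)$ for some $1\le j\le h$.

Each player has the strategy set $\mathcal Z$ of all tables $z=(z_\nu)$ with one entry $z_\nu\in C_M$ for each node. Given a node $\nu$ and a step $e=(\mu,(D,\varphi,\psi,s))\in\nu$, put $q=[z_\mu]_D$ and define

$$h_{\nu,e}(z)=\frac1{\|z_\nu\|_2}\sum_a\big(z_\nu(a)-z_\mu(a)\big)\psi(q,a),\qquad \kappa_{\nu,e}(z)=\varphi(q)+\tau h_{\nu,e}(z).$$

The vector $h_{\nu,e}(z)$ has coordinate sum zero, and $|h_{\nu,e}(z)|\le\sqrt m$. The coordinates of $\varphi(q)$ are at least $1/(2r)$. Hence $\kappa_{\nu,e}(z)$ is a probability vector, and

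$$\kappa_{\nu,e}(z)(a)\ge\frac1{4r}\qquad\text{for all }a.\tag{5}$$

Let $K$ be the number of pairs $(\nu,e)$ with $\nu$ a node and $e\in\nu$. Put

$$\lambda=\frac{\tau}{4HK},\qquad\xi=\frac{\lambda^H\tau}{4H^2}.$$

The game $\Gamma_r(u)$ has players $1,\dots,n$ and the common payoff

$$\tilde u(z^1,\dots,z^n)=\sum_\nu\lambda^{|\nu|}\sum_{e\in\nu}s_e\,u\big(\kappa_{\nu,e}(z^1),\dots,\kappa_{\nu,e}(z^n)\big),\tag{6}$$

where the outer sum runs over nodes. Apart from $u$ and $n$, every ingredient depends only on $m$ and $r$.

For a mixed profile $f=(f^1,\dots,f^n)$ of this game, define

$$\operatorname{loss}^i(z)=\max_{z'}\tilde u(z',f^{-i})-\tilde u(z,f^{-i}),\qquad\operatorname{gap}(f)=\sum_i\sum_zf^i(z)\operatorname{loss}^i(z).$$

The Nash equilibria are the profiles with gap zero. Each step $e=(\mu,(D,\varphi,\psi,s))$ determines a *candidate* $x_e=x_e(f)\in\Delta(A)^n$ by

$$x_e^i=\sum_zf^i(z)\,\varphi([z_\mu]_D).$$

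Finally, put

$$\operatorname{val}(f)=\max_eu(x_e(f)),\qquad V_r(u)=\inf\{\operatorname{val}(f):\operatorname{gap}(f)\le\xi\}.$$

In particular, every Nash equilibrium of $\Gamma_r(u)$, pure or mixed, has a candidate of value at least $V_r(u)$.

### 3.2 Approximate Equilibria

Throughout this subsection, $u$ is normalized and $\operatorname{gap}(f)\le\xi$. Fix a player $i$ and a strategy $z$. For a step $e=(\mu,(D,\varphi,\psi,s))$ and a sequence $\nu$ of length at most $H$, define vectors in $\mathbb R^A$ by

$$v_e(a)=s\,u\big(\psi([z_\mu]_D,a),x_e^{-i}\big),\qquad b_e(a)=v_e(a)-\langle z_\mu,v_e\rangle,\qquad R_\nu=\sum_{e\in\nu}b_e.$$

We add the superscript $i,z$ when it is needed. These vectors satisfy

$$\langle z_\mu,b_e\rangle=0,\qquad\|b_e\|_\infty\le w_i,\qquad\|R_\nu\|_2\le H\sqrt m\,w_i.\tag{7}$$

Write $\hat p=p/\|p\|_2$, and let $R^+$ denote the coordinatewise positive part of $R$. Call the pair $(i,z)$ *good* if $\operatorname{loss}^i(z)\le\lambda^H\tau w_i/(4H)$.

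**Lemma 3** *If $(i,z)$ is good and $\nu$ is a node with $R_\nu^+\ne0$, then*

$$\langle\hat z_\nu,R_\nu\rangle\ge\|R_\nu^+\|_2-\frac{w_i}H.$$

**Proof:** Let $p$ be the probability vector proportional to $R_\nu^+$, so that $\langle\hat p,R_\nu\rangle=\|R_\nu^+\|_2$. Obtain $z'$ from $z$ by replacing the entry $z_\nu$ with $[p]_M$. This leaves $R_\nu$ unchanged, since $R_\nu$ involves only entries at proper prefixes of $\nu$. By (4),

$$\|\hat z'_\nu-\hat p\|_2\le\frac{2\|z'_\nu-p\|_2}{\|p\|_2}\le\frac{4m^{3/2}}M.$$

Together with (7), this gives

$$\langle\hat z'_\nu,R_\nu\rangle\ge\|R_\nu^+\|_2-\frac{w_i}{4H}.\tag{8}$$

The deviation from $z$ to $z'$ affects only those terms of (6) that belong to $\nu$ or to longer nodes. The terms of longer nodes change in total by at most

$$K\lambda^{|\nu|+1}w_i=\lambda^{|\nu|}\tau\,\frac{w_i}{4H}.$$

The terms of $\nu$ change by

$$\lambda^{|\nu|}\tau\sum_{e\in\nu}s_e\,u\big(h_{\nu,e}(z')-h_{\nu,e}(z),\ \kappa_{\nu,e}(f)^{-i}\big),$$

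where $\kappa_{\nu,e}(f)^j$ is the mean of $\kappa_{\nu,e}$ under $f^j$.

We have $\operatorname{dist}(\kappa_{\nu,e}(f),x_e)\le\tau\sqrt m$. By Proposition 1(b), replacing $\kappa_{\nu,e}(f)$ with $x_e$ therefore changes the sum over $e$ by at most $2m\tau Hw_i=w_i/(4H)$. Moreover,

$$s_e\,u\big(h_{\nu,e}(z),x_e^{-i}\big)=\frac{\langle z_\nu-z_\mu,v_e\rangle}{\|z_\nu\|_2}=\langle\hat z_\nu,b_e\rangle,$$

and the same identity holds for $z'$. Since $(i,z)$ is good,

$$\frac{w_i}{4H}\ge\frac{\tilde u(z',f^{-i})-\tilde u(z,f^{-i})}{\lambda^{|\nu|}\tau}\ge\langle\hat z'_\nu-\hat z_\nu,R_\nu\rangle-\frac{w_i}{2H}.$$

Combining this with (8) proves the lemma. ■

Fix an optimal solution $y_*$ of (1), and define for each step

$$B_e=\sum_i\sum_zf^i(z)\,b_e^{i,z}(y_*^i).$$

The solution $y_*$ is used only in the analysis.

**Lemma 4** *There is a node $\nu$ such that $|B_{(\nu,\theta)}|\le3\sqrt m/r$ for every test $\theta$.*

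**Proof:** Let $(i,z)$ be good, let $\nu$ be a node, and write $R=R_\nu$ and $b=b_{(\nu,\theta)}$. Since $\langle\hat z_\nu,R^+\rangle\ge\langle\hat z_\nu,R\rangle$, Lemma 3 and (7) give

$$\big\|R^+-\|R^+\|_2\,\hat z_\nu\big\|_2^2=2\|R^+\|_2\big(\|R^+\|_2-\langle\hat z_\nu,R^+\rangle\big)\le2\sqrt m\,w_i^2.$$

This also holds when $R^+=0$. The vector $b$ is orthogonal to $\hat z_\nu$ and has norm at most $\sqrt m\,w_i$. Hence $\langle R^+,b\rangle\le\frac32mw_i^2$, and

$$\|(R+b)^+\|_2^2\le\|R^++b\|_2^2\le\|R^+\|_2^2+4mw_i^2.$$

By induction, for any sequence $\sigma$ of $H$ tests, every coordinate of $R_\sigma$ is at most $2\sqrt{mH}\,w_i$.

For a pair that is not good, every coordinate of $R_\sigma$ is at most $Hw_i$. These pairs have small total weight:

$$\sum_{(i,z)\text{ not good}}f^i(z)w_i\le\frac{4H}{\lambda^H\tau}\operatorname{gap}(f)\le\frac1H.$$

Since $\sum_iw_i\le1$, we obtain

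$$\sum_{e\in\sigma}B_e\le2\sqrt{mH}+1\le3\sqrt m\,r$$

for every sequence $\sigma$ of length $H$.

Now build $\sigma$ by appending, at each node $\nu$, a test that maximizes $B_{(\nu,\theta)}$. At one of the $H=r^2$ nodes visited, this maximum is at most $3\sqrt m/r$. Reversing the sign of a test reverses the sign of $B_{(\nu,\theta)}$, so the bound holds in absolute value. ■

**Theorem 5** *Let $u$ be normalized, let $r\ge m$ and $1\le D\le r$, and let $f$ be a mixed profile of $\Gamma_r(u)$ with $\operatorname{gap}(f)\le\xi$. Then $u$ has a $(4m/r)$-balanced model $G$ over $C_D$ such that*

$$G(x^*)\ge u^*-\frac mD\qquad\text{and}\qquad\operatorname{blind}(G)\le\operatorname{val}(f)+\frac mr.$$

**Proof:** Take $\nu$ from Lemma 4, and write $\vartheta=\vartheta_D$. Define $G$ by (2) with

$$\pi^i(q,a)=\sum_{z:\,[z_\nu]_D=q}f^i(z)\Big(q(a)+(1-\vartheta)\big(\mathbf 1\{a=y_*^i\}-z_\nu(a)\big)\Big).$$

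By (4), the expression in large parentheses is a probability vector in $a$ that gives mass at least $1-\vartheta$ to $y_*^i$. So $\pi^i$ is a probability distribution, and Proposition 1(a) gives $G(x^*)\ge u^*-\vartheta$.

Suppose first that $(Px)_{q,a}=\varphi(q)$ for some $\varphi:C_D\to C_r$. Suppose also that $x'$ is a vertex of $X$, say $x'_{q,a}=\psi(q,a)$. Let $e=(\nu,(D,\varphi,\psi,1))$. At the point $Px$, the argument of $u$ in (2) is $x_e$. Thus

$$G(Px)=u(x_e)\le\operatorname{val}(f).$$

Since $\sum_aq(a)(x'-Px')_{q,a}=0$ for each $q$, we have

$$\sum_\omega\pi^i(\omega)(x'-Px')_\omega=(1-\vartheta)\sum_zf^i(z)\sum_a\big(\mathbf 1\{a=y_*^i\}-z_\nu(a)\big)\psi([z_\nu]_D,a).$$

Apply $u(\,\cdot\,,x_e^{-i})$ and sum over $i$. The result is

$$\langle\nabla G(Px),x'-Px'\rangle=(1-\vartheta)B_e,$$

which has absolute value at most $3\sqrt m/r$. By linearity, this bound extends to every $x'\in X$.

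For general $x$, round each component of $Px$ to $C_r$. By (4) and Proposition 1(a) and (b), this changes both $G(Px)$ and $\langle\nabla G(Px),x'-Px'\rangle$ by at most $m/r$. The theorem follows because $3\sqrt m+m\le4m$. ■

### 3.3 Sampled Fictitious Play

Write (6) as $\tilde u=\sum_{l=1}^Kc_l\,u(\kappa_l(z^1),\dots,\kappa_l(z^n))$. Then $\sum_l|c_l|\le K\lambda\le1$. We apply the algorithm of Lambert, Epelman and Smith to this game. Its payoff is an expectation over chance moves, so we sample those moves together with the strategies. As they suggest, we also retain the best solution encountered.

**Sampled Fictitious Play on $\Gamma_r(u)$**

**Initialization:** Fix a sample size $k$ and a horizon $T$. Choose any $z(1)\in\mathcal Z^n$, and let $f(1)=z(1)$.

**Iteration $t=1,\dots,T$:**

1. Draw $k$ independent profiles $Z$ from $f(t)$. For each of them and each $l$, draw $Y_l\in A^n$ from the product distribution $(\kappa_l(Z^1),\dots,\kappa_l(Z^n))$. Evaluate $\breve u(a,Y_l^{-i})$ for all $i$ and $a$.
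2. Each player $i$ chooses $z^i(t+1)$ to maximize, over $z\in\mathcal Z$, the sample mean of $\sum_lc_l\,\breve u(\kappa_l(z),Y_l^{-i})$.
3. Draw $k$ independent solutions from each candidate $x_e(f(t))$, and evaluate them.
4. Put $f(t+1)=f(t)+(z(t+1)-f(t))/(t+1)$.

**Output:** A solution $\hat y$ with the largest reported value among those drawn in step 3.

For fixed $m$, $r$ and $T$, the algorithm makes $O(nk)$ evaluations. All evaluations within an iteration can be made in parallel.

**Theorem 6** *For all $r\ge m$ and $0<\varepsilon\le1$ there are $T$, $k_0$ and $\delta_0>0$, depending only on $m$, $r$ and $\varepsilon$, with the following property. For every $n$, every normalized $u$, every black box of precision $\delta\le\delta_0/\sqrt n$, and every $k\ge k_0(1+n\delta)^2$,*

$$\mathbb E\,u(\hat y)\ge V_r(u)-\varepsilon.$$

**Proof:** We first bound the errors in the best replies. Condition on $f(t)$. Then $Y_l$ has the product distribution $x_l=\kappa_l(f(t))$. Fix $a_0\in A$, and let $E_l^i(a)$ be the sample mean of $\breve u(a-a_0,Y_l^{-i})$ minus $u(a-a_0,x_l^{-i})$.

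Adding a constant to all of a player's payoffs does not change its choice. The loss $\varepsilon_t^i$ of the reply $z^i(t+1)$ against $f(t)$ therefore satisfies

$$\varepsilon_t^i\le2\sum_l|c_l|\sum_a|E_l^i(a)|.$$

The standard deviation of $E_l^i(a)$ is at most $(\ell_i+2\delta)/\sqrt k$.

To bound its mean, put $\zeta=\breve u-u$ and $\zeta_i(a)=\zeta(a,x_l^{-i})-\zeta(x_l)$. The variables $\zeta_i(Y_l^i)$ are the projections of $\zeta(Y_l)$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\sum_{i,a}x_l^i(a)\,\zeta_i(a)^2\le\delta^2.$$

By (5) and the Cauchy–Schwarz inequality, $\sum_{i,a}|\zeta_i(a)|\le2\delta\sqrt{rmn}$. The mean of $E_l^i(a)$ is $\zeta_i(a)-\zeta_i(a_0)$. Consequently,

$$\mathbb E\sum_i\varepsilon_t^i\le\frac{2m(1+2n\delta)}{\sqrt k}+4m\delta\sqrt{rmn}\le\frac{4m}{\sqrt{k_0}}+4m\delta_0\sqrt{rm}.\tag{9}$$

Because $\sum_l|c_l|\le1$, the payoff $\tilde u$ is itself normalized as a function on $\mathcal Z^n$. Proposition 1(c), applied to $\tilde u$, yields

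$$\tilde u(f(t+1))-\tilde u(f(t))\ge\frac{\operatorname{gap}(f(t))-\sum_i\varepsilon_t^i}{t+1}-\frac1{2(t+1)^2}.$$

Sum over $t$, and use $|\tilde u|\le1$ and (9). This gives

$$\mathbb E\min_{t\le T}\operatorname{gap}(f(t))\le\frac3{\sum_{t=1}^T1/(t+1)}+\frac{4m}{\sqrt{k_0}}+4m\delta_0\sqrt{rm}.$$

Choose $T$, $k_0$ and $\delta_0$ so that the right side is at most $\xi\varepsilon/8$. With probability at least $1-\varepsilon/8$, some iterate then has gap at most $\xi$.

At the first such iterate, some candidate $x$ has $u(x)\ge V_r(u)$. Since $|u|\le1$, a draw from $x$ has value at least $u(x)-\varepsilon/4$ with probability at least $\varepsilon/9$. We may assume that $(1-\varepsilon/9)^{k_0}\le\varepsilon/8$ and $2\delta_0\le\varepsilon/4$. Then $u(\hat y)\ge V_r(u)-\varepsilon/2$ with probability at least $1-\varepsilon/4$. On the remaining event the shortfall is at most 2, which proves the theorem. ■

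## 4 Optimality among Black-Box Algorithms

### 4.1 Black Boxes of Finite Precision

The following theorem is our main result.

**Theorem 7** *Let $\mathcal F$ be a class of normalized objectives over $A$ that is closed under replication. Let $g$ be continuous and nondecreasing. Suppose that $n\delta_n/\log n\to\infty$ and $\sqrt n\,\delta_n\to0$. The following statements are equivalent.*

(i) *Some algorithm attains $g$ on $\mathcal F$ at precision $(\delta_n)$ with $\exp(o(n\delta_n))$ evaluations.*

(ii) *For every $C$ and $\varepsilon>0$ there is $\eta>0$ such that every $\eta$-balanced model $G$ over $C$ of a member of $\mathcal F$ satisfies $\operatorname{blind}(G)\ge g(G(x^*))-\varepsilon$.*

(iii) *For every $\varepsilon>0$ there is $r_0$ such that $V_r(u)\ge g(u^*)-\varepsilon$ for all $r\ge r_0$ and all $u\in\mathcal F$. In particular, every Nash equilibrium of $\Gamma_r(u)$ then has a candidate of at least this value.*

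(iv) *For every $\varepsilon>0$ there are $r$, $T$ and $k_0$ such that sampled fictitious play on $\Gamma_r(u)$, with $T$ iterations and sample size $\lceil k_0(1+n\delta_n)^2\rceil$, satisfies $\mathbb E\,u(\hat y)\ge g(u^*)-\varepsilon$. This holds for all sufficiently large $n$, all $u\in\mathcal F$ with $n$ variables, and all black boxes of precision $\delta_n$.*

**Proof:** *(i) implies (ii).* Let the algorithm use at most $Q_n$ evaluations and have error terms $\varepsilon_n$. Fix $C$, and take $c$ from Proposition 2. Then

$$p_N=(Q_N+1)\,c^{-1}e^{-cN\delta_N}\longrightarrow0.$$

Choose an admissible $N$ with $\delta_N>0$ and $\varepsilon_N+\delta_N+2p_N\le\varepsilon$. Put $\eta=\delta_N/2$.

Let $G$ be an $\eta$-balanced model of a member of $\mathcal F$. Label $N$ variables at random, and put $u_N(y)=G(x(y))$. By Proposition 2, $u_N\in\mathcal F$ and $u_N^*\ge G(x^*)$.

Call $y$ *typical* if $\operatorname{dist}(x(y),Px(y))\le\sqrt{\delta_N}$. Define a black box that returns $G(Px(y))$ at typical points and $u_N(y)$ elsewhere. By (3), it has precision $\delta_N$.

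Fix the internal randomness of the algorithm, and run it on the function $y\mapsto G(Px(y))$, stopping after at most $Q_N$ evaluations. This function does not depend on the labeling. Hence neither do the points evaluated or the output. With probability at least $1-p_N$ over the labeling, all of these points are typical. In that event the run on the actual black box is identical, and its output has value at most $\operatorname{blind}(G)+\delta_N$.

Averaging over the labeling and the internal randomness gives

$$g(G(x^*))-\varepsilon_N\le\mathbb E\,u_N(\hat y)\le\operatorname{blind}(G)+\delta_N+2p_N.$$

This proves (ii).

*(ii) implies (iii).* Choose $D$ so that $g(t-m/D)\ge g(t)-\varepsilon/3$ for $|t|\le1$. Take $\eta$ from (ii) for $C_D$ and $\varepsilon/3$. Let $r\ge\max\{m,D,4m/\eta,3m/\varepsilon\}$. If $\operatorname{gap}(f)\le\xi$, the model supplied by Theorem 5 satisfies

$$\operatorname{val}(f)\ge\operatorname{blind}(G)-\frac\varepsilon3\ge g\Big(u^*-\frac mD\Big)-\frac{2\varepsilon}3\ge g(u^*)-\varepsilon.$$

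*(iii) implies (iv).* Apply Theorem 6. Its condition $\delta_n\le\delta_0/\sqrt n$ holds for all large $n$.

*(iv) implies (i).* For fixed $\varepsilon$, the algorithm uses $O(n(1+n\delta_n)^2)=O(n^2)$ evaluations. Let $\varepsilon$ decrease to zero slowly enough that (iv) applies and, for large $n$, at most $n^3$ evaluations are used. This budget is $\exp(o(n\delta_n))$. ■

The level needed for a given accuracy may depend on $\mathcal F$ and $g$. It does not depend on $n$, and the sequence of games is the same for every class.

Finite precision cannot simply be omitted from (i). Consider the normalized weighted cut functions on $A=\{0,1\}$, which are closed under replication. Such a function is determined by $O(n^2)$ exact evaluations, so $g(t)=t$ is attainable with an exact black box. On the other hand, take $u=\mathbf 1\{y^1\ne y^2\}/6$ and $C=\{(\frac12,\frac12)\}$, and assign the two variables to different labels. The resulting model is

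$$G=\frac{x_0(1-x_1)+x_1(1-x_0)}6,$$

where $x_a$ is the probability that label $a$ plays 1. It is $0$-balanced by symmetry, with $G(x^*)=1/6$ and $\operatorname{blind}(G)=1/12$. So (ii) fails for $g(t)=t$.

### 4.2 Exact Black Boxes

For many classes, the error of the black box can be absorbed into the objective. Fix $a_0\in A$, put $A'=A\setminus\{a_0\}$, and define

$$\partial_iu(y)=\big(u(a-a_0,y^{-i})\big)_{a\in A'},\qquad\partial_{ij}u(y)=\big(u(a-a_0,b-a_0,y^{-ij})\big)_{a,b\in A'}.$$

Let $\mathcal K_0\subseteq\mathbb R$, $\mathcal K_1\subseteq\mathbb R^{A'}$ and $\mathcal K_2\subseteq\mathbb R^{A'\times A'}$ be closed convex cones with nonempty interiors. Suppose that the interior of $\mathcal K_2$ contains a symmetric matrix. The associated *pairwise class* consists of all normalized $u$ such that

$$u(y)\in\mathcal K_0,\qquad\partial_iu(y)\in\mathcal K_1,\qquad\partial_{ij}u(y)\in\mathcal K_2\qquad\text{for all }y,\ i\text{ and }j\ne i.$$

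**Theorem 8** *Let $\mathcal F$ be a pairwise class, and let $g(t)=\alpha t$ with $\alpha\ge0$. Suppose that some algorithm attains $g$ on $\mathcal F$ with $\exp(o(n))$ exact evaluations. Then statements (ii) and (iii) of Theorem 7 hold. Moreover, for every $\varepsilon>0$ there are $r$, $T$ and $k$, independent of $n$, for which sampled fictitious play on $\Gamma_r(u)$ satisfies $\mathbb E\,u(\hat y)\ge\alpha u^*-\varepsilon$ for all $u\in\mathcal F$, using $O(n)$ exact evaluations.*

**Proof:** The proof that (ii) implies (iii) did not use closure under replication. The last assertion follows from (iii) and Theorem 6 with $\delta=0$. It therefore suffices to prove (ii). We use a logarithmic cutoff, following Vondrák (2013).

Fix $C$. Use the coordinates indexed by $A'$ on each factor of $X$, and let $\rho(x)=\|x-Px\|_2$. Constants in $O(\cdot)$ depend only on $m$, $C$, $\alpha$ and the cones. Let $\gamma>0$ be small, put $\eta=e^{-2/\gamma}$, and let $G$ be an $\eta$-balanced model of some $u\in\mathcal F$.

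By (2), the gradient block $\nabla_\omega G$ is a nonnegative combination of vectors $\partial_iu(y)$, so it lies in $\mathcal K_1$. Likewise, each Hessian block $\nabla^2_{\omega\omega'}G$ lies in $\mathcal K_2$, including when $\omega=\omega'$, and its entries are bounded by 1. The values of $G$ lie in $\mathcal K_0$. The same statements hold for $G\circ P$, which is also a model of $u$.

Let $W=G-G\circ P$. Each coordinate direction $h$ is a difference of two points of $X$. Therefore

$$\langle\nabla W(x),h\rangle=\langle\nabla G(x)-\nabla G(Px),h\rangle+\langle\nabla G(Px),h-Ph\rangle=O(\rho(x)+\eta).$$

Integrating from $Px$, where $W$ vanishes, gives $W=O(\rho(\rho+\eta))$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. Put $\Theta=\chi(\gamma\ln\rho)$, with $\Theta=0$ where $\rho=0$. Then $\Theta$ vanishes where $\rho\le\eta$, and

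$$\nabla\Theta=O(\gamma/\rho),\qquad\nabla^2\Theta=O(\gamma/\rho^2).$$

Define $F_1=G\circ P+\Theta W$. Its values lie in $\mathcal K_0$. By the product rule and the bounds on $W$, for $j=1,2$,

$$\nabla^jF_1=(1-\Theta)\nabla^j(G\circ P)+\Theta\,\nabla^jG+O(\gamma).\tag{10}$$

We now correct the error in (10). Choose $v$ in the interior of $\mathcal K_1$ and a symmetric matrix $Q$ in the interior of $\mathcal K_2$. Put

$$\bar x=\sum_{q,a}q(a)x_{q,a},\qquad F_2(x)=c_0+c_1\langle v,\bar x\rangle+\tfrac12\langle\bar x,Q\bar x\rangle.$$

Then $F_2=F_2\circ P$. For $c_1$ large, its gradient blocks $q(a)(c_1v+Q\bar x)$ range over a compact subset of the interior of $\mathcal K_1$. Its Hessian blocks are fixed positive multiples of $Q$. Choose $c_0$ so that its values lie in $\mathcal K_0$.

For a sufficiently large constant $c_2$, independent of $G$ and $\gamma$, the function

$$F=F_1+c_2\gamma F_2$$

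takes values in $\mathcal K_0$, and its gradient and Hessian blocks lie in the interiors of $\mathcal K_1$ and $\mathcal K_2$.

Label $N$ variables at random, and put $u_N(y)=F(x(y))/3$. If variables $i\ne j$ have types $\omega,\omega'\in\Omega$, then $3N_\omega\partial_iu_N$ and $3N_\omega N_{\omega'}\partial_{ij}u_N$ approach the corresponding blocks of $F$ uniformly as $N\to\infty$. Hence $u_N$ satisfies the cone conditions for large $N$.

To check normalization, write the first and second differences of $u_N$ as integrals of derivatives. This gives

$$3I(u_N)\le\sum_\omega\sup|\nabla_\omega F[h]|+\sum_{\omega,\omega'}\sup|\nabla^2_{\omega\omega'}F[h,h']|,$$

where the suprema run over $x\in X$ and over differences $h,h'$ of two vertices of $\Delta(A)$. For any model of $u$ in place of $F$, the right side is at most $I(u)\le1$ by (2). By (10), it is at most $2+O(\gamma)$ for $F$. Also $|F|\le1+O(\gamma)$. Thus $u_N\in\mathcal F$ when $\gamma$ is small and $N$ is large.

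Since $\rho(x^*)>0$, for small $\gamma$ we have $\Theta(x^*)=1$, so $F(x^*)=G(x^*)+O(\gamma)$. Wherever $\rho(x)\le\eta$,

$$F(x)=F(Px)\le\operatorname{blind}(G)+O(\gamma).$$

By Proposition 2, for fixed $y$ the event $\rho(x(y))>\eta$ has probability exponentially small in $N$. Repeat the comparison of runs in the proof of Theorem 7, now with the exact black box $u_N$ and the reference function $F(Px(y))/3$. Letting $N\to\infty$ yields

$$\alpha\,G(x^*)\le\operatorname{blind}(G)+O(\gamma).$$

The constant does not depend on $G$, so a sufficiently small $\gamma$ proves (ii). ■

## 5 Applications to Optimization

### 5.1 Guarantees Inherited from Known Algorithms

Theorem 8 turns an algorithmic guarantee into a statement about equilibria, whatever the algorithm looks like.

**Corollary 9** *Fix $m$ and $\varepsilon>0$. For all sufficiently large $r$, every normalized $u$ and every Nash equilibrium $f$ of $\Gamma_r(u)$ satisfy the following.*

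(a) *If $A$ is totally ordered and $u$ is supermodular, then $\operatorname{val}(f)\ge u^*-\varepsilon$.*

(b) *If $m=2$ and $u$ is nonnegative and submodular, then $\operatorname{val}(f)\ge u^*/2-\varepsilon$.*

(c) *If $m=k+1$ and $u$ is nonnegative, monotone and $k$-submodular, then $\operatorname{val}(f)\ge\frac k{2k-1}u^*-\varepsilon$.*

**Proof:** In (a), take $A=\{0,\dots,m-1\}$ and $a_0=0$, and let $\mathcal K_0$ and $\mathcal K_1$ be the whole spaces. Let $\mathcal K_2$ consist of the matrices that are supermodular after being bordered by a zero row and column with index 0. The matrix $(ab)$ is an interior point.

In (b), take $\mathcal K_0=[0,\infty)$, $\mathcal K_1=\mathbb R$ and $\mathcal K_2=(-\infty,0]$. In (c), take $\mathcal K_0$ and $\mathcal K_1$ to be the nonnegative orthants and $\mathcal K_2$ the nonpositive orthant (Ward and Živný, 2016).

The ratios $1$, $1/2$ and $k/(2k-1)$ are attained in expectation with polynomially many exact evaluations by Schrijver (2000), Buchbinder et al. (2015), and Iwata, Tanigawa and Yoshida (2016), respectively. Theorem 8 completes the proof. ■

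### 5.2 Metric Labeling

Statement (ii) of Theorem 7 can also be checked directly, without first finding a black-box algorithm. Fix a metric $d$ on $A$, and consider costs

$$-u(y)=\sum_{i<j}c_{ij}\,d(y^i,y^j)+\sum_i\beta_i(y^i),\qquad c_{ij}\ge0,\quad\beta_i\ge0.\tag{11}$$

The earthmover relaxation replaces each $y^i$ by a distribution and $d$ by the optimal transportation cost. Let $\Lambda_d$ be its integrality gap. That is, $\Lambda_d$ is the least number such that every instance has a labeling of cost at most $\Lambda_d$ times the relaxed optimum. For the uniform metric, $\Lambda_d\le2$ (Kleinberg and Tardos, 2002). It follows that $\Lambda_d$ is finite for every fixed $d$.

**Corollary 10** *The statements of Theorem 7 hold for the normalized objectives (11), with $g(t)=\Lambda_dt$.*

**Proof:** The class is closed under replication because $d(a,a)=0$. Extend $d$ bilinearly. Every model has the form

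$$-G(x)=\sum_{\omega,\omega'}c_{\omega\omega'}\,d(x_\omega,x_{\omega'})+\sum_\omega\beta_\omega(x_\omega),$$

with $c$ symmetric and all coefficients nonnegative. Evaluating at the uniform distributions shows that the coefficients are uniformly bounded. By compactness, it suffices to prove $\operatorname{blind}(G)\ge\Lambda_dG(x^*)$ for $0$-balanced functions of this form.

When a label is omitted from a subscript, we sum over that label. Balance says that for every $(q,a)$, every $h$ with coordinate sum zero, and every $\varphi:C\to\Delta(A)$,

$$2\sum_{q'}\big(c_{(q,a),q'}-q(a)c_{qq'}\big)\,d(h,\varphi(q'))+\big(\beta_{q,a}-q(a)\beta_q\big)(h)=0.$$

For $h=a_1-a_2$ with $a_1\ne a_2$, the function $d(h,\cdot)$ is not constant. Varying one $\varphi(q')$ at a time therefore gives $c_{(q,a),q'}=q(a)c_{qq'}$.

The last term must then vanish for every $h$. Taking $h=a-q$ and summing over $a$ gives $\sum_a\beta_{q,a}(a)=\beta_q(q)$.

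Thus, whenever $c_{qq'}>0$, the numbers $c_{(q,a),(q',a')}/c_{qq'}$ form a coupling of $q$ and $q'$. Consider the instance with vertex set $C$, edge weights $2c_{qq'}$ for $q\ne q'$, and assignment costs $\beta_q$. Its relaxed optimum is at most $-G(x^*)$. It therefore has a labeling $\varphi:C\to A$ of cost at most $-\Lambda_dG(x^*)$. This cost equals $-G(x)$ at the point $x_{q,a}=\varphi(q)$, which satisfies $x=Px$. ■

Under the Unique Games Conjecture, no polynomial-time algorithm improves on the ratio $\Lambda_d$, even when it is given the instance explicitly (Manokaran et al., 2008). Up to the additive $\varepsilon$, the equilibria of $\Gamma_r(u)$ reach this ratio, although the construction uses neither the graph nor the metric.

## 6 Conclusions

For a fixed strategy set and bounded total influence, restricting attention to identical-payoff games and sampled fictitious play costs only an arbitrarily small additive error in worst-case solution quality. This holds for every class closed under replication in the precision range of Theorem 7. It also holds for approximation ratios on pairwise classes with exact evaluations. One sequence of games serves all of these classes, and the number of iterations does not grow with the number of variables.

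The size of the strategy set and the number of iterations in our analysis are doubly exponential in a power of $r$. We also give no bound on the required level that is uniform over all classes. Finding small games with the same guarantees for particular applications remains open, as does the extension to strategy sets that grow with $n$.

## Appendix

**Proof of Proposition 1**

A vector $h$ with coordinate sum zero equals $|h|$ times a difference of two probability vectors. By multilinearity,

$$|u(h,x^{-i})|\le|h|\,\ell_i,\qquad|u(h,h',x^{-ij})|\le|h|\,|h'|\,\ell_{ij}.$$

Parts (a) and (b) follow by changing one player's distribution at a time. The second derivative of $t\mapsto u(x+t(x'-x))$ on $[0,1]$ has absolute value at most $\operatorname{dist}(x,x')^2\sum_{i\ne j}\ell_{ij}$, which gives (c).

For (d), first fix the map $J$. Changing variable $k$ of the replica changes the variables of $u$ in $J^{-1}(k)$. By telescoping, the effect of $k$ is at most $\sum_{i\in J^{-1}(k)}\ell_i$. Similarly, the interaction between $k\ne k'$ is at most the sum of $\ell_{ij}$ over $i\in J^{-1}(k)$ and $j\in J^{-1}(k')$. So the total influence does not increase. Both $I$ and the supremum norm are convex, so averaging over $J$ preserves the bounds. ■

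**Proof of Proposition 2**

Independently for each $i$, draw a pair $(q,a)$ from $\pi^i$, and let $J(i)$ be a uniformly chosen variable of block $q$ with label $a$. The resulting replica is $G(x(y))$. If each variable plays its label, then $x(y)=x^*$. The vector $(Px(y))_{q,a}$ is the empirical distribution of $y$ on the whole of block $q$, so it does not depend on the labels.

For fixed $y$, each coordinate of $x(y)_{q,a}$ is the mean of $N_{q,a}$ draws without replacement from a population of zeros and ones. By Hoeffding (1963), it differs from the population mean by more than $2\rho/m$ with probability at most $2\exp(-8\rho^2N_{q,a}/m^2)$. A union bound over the $|C|m^2$ coordinates completes the proof. ■

## References

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint.

Buchbinder, N., M. Feldman, J. Naor and R. Schwartz. 2015. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.* **44**, 1384–1402.

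Feige, U., V. S. Mirrokni and J. Vondrák. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.* **40**, 1133–1153.

Filmus, Y., and J. Ward. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* **43**, 514–542.

Gairing, M. 2009. Covering games: approximation through non-cooperation. *Proc. WINE*.

Hart, S., and A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**, 1127–1150.

Hassidim, A., and Y. Singer. 2017. Submodular optimization under noise. *Proc. COLT*.

Hébert-Johnson, Ú., M. P. Kim, O. Reingold and G. N. Rothblum. 2018. Multicalibration: calibration for the (computationally-identifiable) masses. *Proc. ICML*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Iwata, S., S. Tanigawa and Y. Yoshida. 2016. Improved approximation algorithms for $k$-submodular function maximization. *Proc. SODA*.

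Johnson, D. S., C. H. Papadimitriou and M. Yannakakis. 1988. How easy is local search? *J. Comput. System Sci.* **37**, 79–100.

Kleinberg, J., and É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* **49**, 616–639.

Lambert, T. J., III, M. A. Epelman and R. L. Smith. 2005. A fictitious play approach to large-scale optimization. *Operations Research* **53**, 477–489.

Manokaran, R., J. Naor, P. Raghavendra and R. Schwartz. 2008. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *Proc. STOC*.

Monderer, D., and L. S. Shapley. 1996. Fictitious play property for games with identical interests. *J. Econom. Theory* **68**, 258–265.

Paccagnan, D., and M. Gairing. 2021. In congestion games, taxes achieve optimal approximation. *Proc. EC*.

Panageas, I., N. Patris, S. Skoulakis and V. Cevher. 2023. Exponential lower bounds for fictitious play in potential games. *Proc. NeurIPS*.

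Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *Proc. STOC*.

Schrijver, A. 2000. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* **80**, 346–355.

Swenson, B., S. Kar and J. Xavier. 2015. A computationally efficient implementation of fictitious play for large-scale games. arXiv:1506.04320.

Swenson, B., R. Murray and S. Kar. 2018. On best-response dynamics in potential games. *SIAM J. Control Optim.* **56**, 2734–2767.

Trevisan, L., M. Tulsiani and S. Vadhan. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proc. CCC*.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* **42**, 265–304.

Ward, J., and S. Živný. 2016. Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms* **12**, Article 47.
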